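\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Active Learning with Neural Networks in High Dimensions:\\ Insights from Harmonic Analysis}
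\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an abstention option, active learning with neural networks is known to need only $\polylog(1/\eps)$ labels. The known bounds are exponential in the input dimension $d$, however, and give no savings once $d$ is of order $\log(1/\eps)$. This paper determines how much of the savings survives in high dimensions. For one-hidden-layer ReLU networks of bounded norm and unbounded width under Gaussian inputs, we show that the label complexity is $\exp(\Theta(\sqrt{\log(1/\eps)}))$, up to a factor $\wt O(d)$. Passive learning needs $\eps^{-1+o(1)}$ labels. Our upper bound covers every Lipschitz activation and every marginal with bounded covariance: its exponent is the bandwidth of the activation times the concentration radius of the marginal. We also give matching bounds on the price of approximation error. A second hidden layer changes the answer, and forces every active learner to use polynomially many labels in $1/\eps$. The upper bounds rest on a dimension-free inequality that controls a shallow network on a whole ball by its values at Gaussian perturbations of the center. We extend the results to all sub-Gaussian marginals and to arbitrary marginals on the unit ball.
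\end{abstract}

\section{Introduction}

Active learning aims to reach a given accuracy with far fewer labels than passive learning. For neural networks, a strong guarantee of this kind was proved by \citet{zhu2022neural}. If the classifier may abstain at cost $\frac12-\gamma$, then $\polylog(1/\eps)$ labels suffice for excess error $\eps$. This holds when the conditional probability is smooth. It also holds on the Radon $\mathsf{BV}^2$ ball, which consists of one-hidden-layer networks with bounded weights and unbounded width.

These bounds contain a factor $\gamma^{-\Omega(d)}$, so they exceed $1/\eps$ as soon as $d$ is of order $\log(1/\eps)$. \citet[Theorem 8]{zhu2022neural} show that the factor is needed for a worst-case marginal, even for a single ReLU. Yet a main reason to study norm-bounded networks is that they can be learned \emph{passively} without a curse of dimensionality \citep{bach2017breaking}. The theory thus leaves open whether active learning gives large savings in the high-dimensional regime where networks are used.

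We answer this question, and the answer depends on depth. With one hidden layer and Gaussian inputs, $\wt O(d)\cdot\exp(O(\sqrt{\log(1/\eps)}))$ labels suffice. The second factor is smaller than every power of $1/\eps$ and larger than every power of $\log(1/\eps)$, and we prove that it cannot be improved. With two hidden layers, $\eps^{-\Omega(1)}$ labels are necessary, and the exponent approaches that of passive learning as the norm bound grows. Our algorithm adds Gaussian noise of several variances to unlabeled points, labels the noisy points, and fits one network.

\subsection{Problem setting}

Instances $x\in\R^d$ are drawn from a marginal $\cD$. Labels lie in $\{0,1\}$, and $\eta(x):=\P(y=1\mid x)$ is defined on all of $\R^d$. For a classifier $h:\R^d\to\{0,1,\bot\}$, where $\bot$ denotes abstention, \emph{Chow's excess error} \citep{chow1970optimum,puchkin2021exponential} is
\[
\P\big(h(x)\notin\{y,\bot\}\big)+(\tfrac12-\gamma)\,\P\big(h(x)=\bot\big)-\E\min\{\eta(x),1-\eta(x)\}.
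\]
We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $d$.

\paragraph{Neural networks.}
Fix a $1$-Lipschitz activation $\sigma:\R\to\R$. Let $\cV_\sigma(B)$ be the set of functions
\[
f(x)=f(0)+\int\big(\sigma(\ip wx+b)-\sigma(b)\big)\,d\mu(w,b),
\]
where $\mu$ is a signed measure on $\{|w|\le1\}\times\R$ with total variation at most $B$. This set is invariant under translations of $x$. For $\sigma=\relu$ it is the Radon $\mathsf{BV}^2$ ball, up to the treatment of affine terms \citep{ongie2020function,parhi2021banach}. We consider three classes of functions $\R^d\to[0,1]$.
\begin{itemize}
\item $\cF_1$ contains those in $\cV_\sigma(B)$.
\item $\cF_2$ contains the two-hidden-layer ReLU networks whose three weight matrices have Frobenius norms with product at most $B$.
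\item $\cF_\infty$ contains those with $|f(x)-f(x')|\le|A(x-x')|$ for some matrix $A$ with $\|A\|_F\le B$. It includes $\cF_2$ and the analogous class of every depth.
\end{itemize}
Throughout, $B\ge1$, $0<\gamma\le1/50$, the confidence level is $\delta\le1/4$, and
\[
K:=B/\gamma,\qquad q:=\log(\gamma/\eps).
\]

\paragraph{Label complexity.}
We allow an approximation error $\zeta\ge0$, meaning that $\|\eta-f^\star\|_\infty\le\zeta$ for some $f^\star$ in the class. For $\zeta=0$ we read $1/\log(1/\zeta)$ as $0$. The learner sees unlabeled samples and may request a label at any $x\in\R^d$. Each answer is an independent Bernoulli$(\eta(x))$ variable. Let $\Lambda(\cF)$ be the least number of labels with which some learner, knowing $\cD$, attains Chow's excess error at most $\eps$ with probability at least $3/4$ for every such $\eta$. When $\cD$ has full support, our main algorithm also runs in the streaming model of \citet{zhu2022neural}, where only observed points can be labeled.

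\subsection{Contributions and paper organization}

Section~\ref{sec:shallow} proves upper and lower bounds for one hidden layer and an arbitrary activation. For ReLU they combine as follows.

\begin{theorem}[Informal]\label{thm:informal}
Let $\cD=N(0,I_d)$ with $d\ge\log(1/\eps)$, let $K\ge C$, and let $\eps$ and $\zeta$ be small. Up to a factor $\wt O(d)$, the label complexity of one-hidden-layer ReLU networks is
\[
\exp\Theta\left(K\sqrt{\log(1/\eps)}+\frac{K^2\log(1/\eps)}{\log(1/\zeta)}\right).
\]
\end{theorem}

For fixed $K$, the dependence on $\eps$ is therefore $\eps^{-o(1)}$ whenever the approximation error tends to zero, however slowly. Section~\ref{sec:depth} shows that a second hidden layer removes these savings.

\begin{theorem}[Informal]
Under the same marginal, and with no approximation error, two-hidden-layer ReLU networks require $\eps^{-1+O(1/\log K)}$ labels.
\end{theorem}

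Section~\ref{sec:ext} gives two extensions. A single set of queries attains the rate $\exp(O(\sqrt{\log(1/\eps)}))$ for all sub-Gaussian marginals at once, at a polynomial cost in $d$. On the unit ball, queries outside the support replace $\gamma^{-\Omega(d)}$ by $d\,e^{O(K)}$ for one hidden ReLU layer and by $d\,e^{O(K^2)}$ for any depth. Both exponents are optimal for large $d$.

\paragraph{Technical contributions.}
The obstacle to label savings is a \emph{needle}: a function in the class that is large on a rare set and nearly zero elsewhere. We show that a shallow needle always leaves a trace of a definite size under Gaussian perturbations of the data (Theorem~\ref{thm:extra}). The proof approximately undoes Gaussian smoothing by combining several heavily smoothed copies of the network. The coefficients are exponentially large, but the combination acts as a bounded operator in one dimension, and hence on each neuron. For the lower bounds, we build needles with a trace of this size from the high frequencies of an arbitrary activation.

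\subsection{Additional related work}

Exponential savings through abstention are due to \citet{puchkin2021exponential} and \citet{zhu2022efficient}. Their bounds involve a disagreement coefficient, star number or eluder dimension, which can be exponential in $d$ for one ReLU \citep{li2022eluder}. Related obstructions to uniform recovery of networks appear in \citet{berner2023learning} and \citet{dong2023toward}.

Query algorithms for networks of \emph{finite} width are given by \citet{chen2021efficiently} and \citet{liu2025provably}. The latter recovers a sum of ridge functions with separated directions uniformly on a ball. These bounds grow with the width, so they do not cover $\cF_1$. \citet{dkm2024,dkm2026} study one halfspace or one ReLU under Gaussian inputs with adversarial noise. In their setting, finding the rare region where the unit is active costs about the inverse of its probability. They also separate membership queries from pools of moderate size, and our Proposition~\ref{prop:far} is a simple statement of the same kind. See \citet{wang2026membership} for a recent comparison of the two query models. The depth separations of \citet{eldan2016power} and \citet{parkinson2024depth} concern approximation and passive learning.

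Several ingredients of our proofs have precedents. The change of measure in Theorem~\ref{thm:extra} is the Euclidean case of the dimension-free Harnack inequality of \citet{wang1997log}. Combining noise levels is a form of Richardson extrapolation, and approximate inverses of noise operators are central to population recovery \citep{moitra2013lossy}. For ReLU, localized radial networks were studied by \citet{ongie2020function} and by \citet{wojtowytsch2022optimal}, who constructs bumps whose norm is linear in the dimension. Lemma~\ref{lem:needle} is a counterpart of those bumps for general activations.

\section{Label complexity of shallow networks in high dimensions}\label{sec:shallow}

Our bounds involve one parameter of the marginal (Section~\ref{sec:conc}) and one parameter of the activation (Section~\ref{sec:band}). The algorithm and its guarantees follow in Section~\ref{sec:alg}.

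\subsection{Concentration radius}\label{sec:conc}

\begin{definition}[Concentration radius]
$R_\cD(\eps)$ is the smallest $R\ge0$ such that $\cD(\{x:\mathrm{dist}(x,S)\le R\})\ge1-\eps$ for every closed set $S$ with $\cD(S)\ge1/2$.
\end{definition}

If $\cD$ is a $1$-Lipschitz image of a standard Gaussian, then $R_\cD(\eps)\le\sqrt{2\log(1/\eps)}$ and the covariance of $\cD$ is at most $I_d$ \citep{ledoux2001concentration}. Examples are $N(0,I_d)$ and the uniform distribution on $[0,1]^d$. Every marginal on the unit ball has $R_\cD(0)\le2$.

\subsection{Bandwidth and an extrapolation inequality}\label{sec:band}

The \emph{spectrum} of a function of polynomial growth is the support of its distributional Fourier transform.

\begin{definition}[Bandwidth]
$\Omega_\sigma(\kappa)$ is the infimum of all $\Omega\ge1$ for which some $g$ with spectrum in $[-\Omega,\Omega]$ satisfies $\sup_{s\in\R}|\sigma(s)-g(s)|\le\kappa$. With an absolute constant $C_0$ fixed in Appendix~\ref{app:band}, we set
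\[
\Omega_+:=2\,\Omega_\sigma\big(1/(96K)\big),\qquad\Omega_-:=\tfrac12\,\Omega_\sigma(C_0/K).
\]
\end{definition}

For ReLU, both $\Omega_+$ and $\Omega_-$ are of order $K$. For tanh, sigmoid and softplus they are $O(\log K)$; see Appendix~\ref{app:band}.

Write $P_tf(x):=\E f(x+\sqrt t\,Z)$. Given $\Omega$ and an integer $m$, define
\begin{equation}\label{eq:noise}
\tau:=\frac1{8\Omega^2},\qquad J:=\{j\in\mathbb N:m/4<j\le m\},\qquad\xi:=\sqrt{j\tau}\,Z\ \text{ with $j$ uniform on $J$.}
\end{equation}

\begin{theorem}[Extrapolation inequality]\label{thm:extra}
Let $\kappa\in(0,1]$, $\Omega>\Omega_\sigma(\kappa)$ and $m\ge\log_2(48/\kappa)$. There is an operator $Q=\sum_{j\in J}c_jP_{j\tau}$ with $\sum_j|c_j|\le3^m$ such that, in every dimension, each $f\in\cV_\sigma(M)$ satisfies $\|f-Qf\|_\infty\le6\kappa M$. Moreover, for all $x\in\R^d$ and $R,\alpha\ge0$,
\begin{equation}\label{eq:extra}
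\sup_{|v|\le R}|Qf(x+v)|\le3^m\alpha+4^me^{16\Omega^2R^2/m}\Big(\E\big(|f(x+\xi)|-\alpha\big)_+^2\Big)^{1/2}.
\end{equation}
\end{theorem}

Larger noise reaches distant points more easily, which is reflected in the factor $e^{16\Omega^2R^2/m}$. It is also harder to undo, which is reflected in $4^m$. The two balance at $m\approx\Omega R$. Up to the error $6\kappa M$, a shallow network on a ball of radius $R$ is then at most $\poly(1/\kappa)\,e^{O(\Omega R)}$ times its root mean square at noisy copies of the center.

\subsection{Active learning and guarantees}\label{sec:alg}

Algorithm~\ref{alg:main} fits a network accurately on noisy copies of the data. The fit is then accurate around at least half of the data points. Theorem~\ref{thm:extra} extends accuracy to distance $R$ from these points, and by concentration this covers all but an $\eps$ fraction of the marginal.

\begin{algorithm}[H]
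\caption{Active learning with Gaussian perturbations}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Radius $R$, norm bound $B$, approximation level $\zeta$, abstention parameter $\gamma$, confidence $\delta$.
\STATE Set $\kappa:=1/(96K)$, $\Omega:=\Omega_+$ and $m:=\min\{\lceil\log_2(48/\kappa)+\Omega R\rceil,\ \lfloor\log_3(\gamma/(64\zeta))\rfloor\}$.
\STATE Set $\alpha:=3^{-m}\gamma/32$, $n:=\lceil(d+\log(2/\delta))e^{C(m+\Omega^2R^2/m)}\rceil$ and $N:=\lceil\alpha^{-2}\log(4n/\delta)\rceil$.
\FOR{$i=1,\dots,n$}
\STATE Draw $x_i\sim\cD$ and an independent $\xi_i$ as in \eqref{eq:noise}. Put $z_i:=x_i+\xi_i$.
\STATE Query $N$ labels at $z_i$, and let $\bar y_i$ be their average.
\ENDFOR
\STATE Find $\wh\eta\in\cF_1$ with $\sum_i(|\wh\eta(z_i)-\bar y_i|-2\alpha)_+=0$. If none exists, take $\wh\eta\equiv0$.
\STATE \textbf{Return} the classifier that abstains if $|\wh\eta(x)-\frac12|\le\frac\gamma2$ and otherwise predicts $\ind(\wh\eta(x)\ge\frac12)$.
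\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose $\cD$ has covariance at most $I_d$, and $\eta$ is within $\zeta\le K^{-C}$ of $\cF_1$. Let $R\ge R_\cD(\eps)$. Algorithm~\ref{alg:main} queries at most
\[
d\log^2(2d/\delta)\cdot K^C\exp\left(C\,\Omega_+R+\frac{C\,\Omega_+^2R^2}{\log(1/\zeta)}\right)
\]
labels. With probability at least $1-\delta$, we have $\cD(|\wh\eta-\eta|>\gamma/2)\le\eps$, and the returned classifier has Chow's excess error at most $\eps$.
\end{theorem}

We comment on three aspects of this result.
\begin{itemize}
\item \textbf{Standard excess error.} If $|\eta-\frac12|>\gamma/2$ almost surely (Massart noise), then $\ind(\wh\eta\ge\frac12)$ has ordinary excess error at most $\eps$.
\item \textbf{The streaming model.} If $\cD$ has full support, the $N$ queries at $z_i$ can be replaced by labels of $N$ stream points within distance $\alpha/(2B)$ of $z_i$. The guarantee is unchanged, although the wait for such points is very long.
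\item \textbf{Computation.} All queries are chosen before any label is seen. The fitting step is one call to an oracle that minimizes a convex loss over the networks in $\cF_1$.
\end{itemize}

Under the Gaussian marginal, both terms in the exponent are necessary, even for fully adaptive learners. This holds for every activation, with the bandwidth taken at an accuracy that differs by a constant factor.

\begin{theorem}\label{thm:lower}
Let $\cD=N(0,I_d)$ with $d\ge q>0$. Suppose $\Omega_-\ge1$ and $\min\{\Omega_-\sqrt q,\ \log(1/\zeta)\}\ge C\,\Omega_-^2\log K$. Then
\[
\Lambda(\cF_1)\ge\exp\left(c\,\Omega_-\sqrt q+\frac{c\,\Omega_-^2\,q}{\log(1/\zeta)}\right).
\]
\end{theorem}

These hypotheses imply $q\le\log(1/\eps)\le2q$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give Theorem~\ref{thm:informal}. Taking $d=\lceil q\rceil$ also rules out any bound of the form $\poly(d,\log(1/\eps))$.

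\section{Deeper networks: The savings disappear}\label{sec:depth}

Theorem~\ref{thm:extra} works because a shallow needle has a tail that queries can detect. One more ReLU can cut this tail off.

\begin{theorem}\label{thm:deep}
Let $\cD=N(0,I_d)$, $\zeta=0$, $K\ge C$ and $d\ge q\ge\log^2K$. Then
\[
\Lambda(\cF_2)\ge(\gamma/\eps)^{1-6/\log K}.
\]
The hard networks have at most $2q$ units in the first hidden layer and one unit in the second.
\end{theorem}

Fix $B$ and $\gamma$, and take $d=\lceil q\rceil$. Under the same marginal and norm bound, one hidden layer then costs $\eps^{-o(1)}$ labels and two hidden layers cost $\eps^{-\Omega(1)}$.

For one hidden layer, the savings come from choosing the queries, and the queries must be atypical.

\begin{proposition}\label{prop:far}
Let $\sigma=\relu$, $\cD=N(0,I_d)$, $d\ge3$ and $q\ge C$. Consider learners that attain Chow's excess error at most $\eps$ with probability at least $3/4$ for every $\eta\in\cF_1$. A passive learner needs at least $(\gamma/\eps)e^{-C\sqrt q}$ labels. An active learner whose queries have norm at most $\rho$ needs at least $\exp(dq/(2\rho^2))$ labels.
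\end{proposition}

In particular, queries of the typical norm $O(\sqrt d)$ cannot give superpolynomial savings.

\section{Extensions}\label{sec:ext}

\paragraph{Sub-Gaussian marginals.}
Call $\cD$ \emph{sub-Gaussian} if $\E e^{\ip\theta x}\le e^{|\theta|^2/2}$ for all $\theta\in\R^d$. Such a marginal may be discrete, and its concentration radius may grow with $d$. The rate in $\eps$ persists nonetheless, and no unlabeled data are needed.

\begin{theorem}\label{thm:subg}
Let $\eta\in\cF_1$ and $\eps\le1/2$. There is a non-adaptive algorithm that queries at most
\[
\log^2(2/\delta)\cdot(2d)^{C(\Omega_+^2+\log K)}\exp\big(C\,\Omega_+\sqrt{\log(1/\eps)}\big)
\]
labels and returns $\wh\eta\in\cF_1$ with the following property. With probability at least $1-\delta$, simultaneously for all sub-Gaussian $\cD$, we have $\cD(|\wh\eta-\eta|>\gamma/2)\le\eps$. The associated classifier then has Chow's excess error at most $\eps$ under each of them.
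\end{theorem}

\paragraph{Arbitrary marginals on the unit ball.}
This is the setting of the $\gamma^{-\Omega(d)}$ lower bound of \citet{zhu2022neural}. Their hard instances extend to members of $\cF_1$ with $\sigma=\relu$ and $B=2$, but their learner can only query the support. Once queries may leave the ball, the curse of dimensionality disappears at every depth.

\begin{theorem}\label{thm:ball}
Let $\zeta=0$. There are non-adaptive algorithms that, with probability at least $1-\delta$, return $\wh\eta$ with $\sup_{|x|\le1}|\wh\eta(x)-\eta(x)|\le\gamma/2$. This gives Chow's excess error at most $0$ under every marginal on the unit ball. The number of labels is at most
\[
(d+\log(2/\delta))\,K^C\cdot
\begin{cases}(1+\Omega_+/d)^{Cd}&\text{if }\eta\in\cF_1,\\(1+K^2/d)^{Cd}&\text{if }\eta\in\cF_\infty.\end{cases}
\]
Conversely, let $\cD$ be uniform on the unit ball and let $\eps=0$. Then $\Lambda(\cF_1)\ge(1+\Omega_-/d)^{cd}$ if $\Omega_-\ge C$, and $\Lambda(\cF_2)\ge(1+K^2/d)^{cd}$ if $K\ge C$.
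\end{theorem}

Here $\wh\eta(x)$ is an explicit weighted sum of the labels, so no oracle is needed. For large $d$, the exponential factor is $e^{\Theta(K)}$ for one hidden ReLU layer and $e^{\Theta(K^2)}$ for two or more. For one hidden layer of tanh, sigmoid or softplus units, the whole bound is polynomial in $d$ and $K$.

\section{Discussion}

In high dimensions, active learning with abstention gives superpolynomial but not exponential savings for one hidden layer, and at most polynomial savings for two hidden ReLU layers. The upper bounds need $\eta$ to be close to a network away from the typical data. This is natural when labels come from a trained model or a simulator, and less so for human annotators. We close with three open questions.
\begin{itemize}
\item \textbf{Running time.} Can the bound of Theorem~\ref{thm:upper} be attained in time polynomial in the number of labels, without an oracle?
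\item \textbf{Sharper exponents.} Our bounds match up to constants in the exponent, and only for particular marginals. What is the exact constant for the Gaussian, and what is the right parameter for each individual marginal?
\item \textbf{Smooth deep networks.} The proof of Theorem~\ref{thm:deep} uses the flat part of the ReLU. Do deep networks with analytic activations behave like shallow ones?
\end{itemize}

\appendix

\section{Omitted details for Section~\ref{sec:band}}\label{app:band}

We use the convention $\wh h(\omega)=\int h(s)e^{-i\omega s}ds$ and two classical inequalities on $\R$.
\begin{itemize}
\item \emph{Bernstein.} If $h$ is bounded with spectrum in $[-\Omega,\Omega]$, then $\|h'\|_\infty\le\Omega\|h\|_\infty$.
\item \emph{Carlson--Beurling.} If $H,H'\in L^2$, then $H=\wh h$ for some $h$ with $\|h\|_1\le(\|H\|_2\|H'\|_2)^{1/2}$.
\end{itemize}
Fix a real even Schwartz function $\chi$ such that $\wh\chi=1$ on $[-\frac12,\frac12]$ and $\wh\chi=0$ outside $[-1,1]$. Put $\chi_\Omega(s):=\Omega\chi(\Omega s)$ and $C_0:=10(1+\|\chi\|_1)$.

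\paragraph{Examples of bandwidth.}
The function $\sigma*\chi_\Omega$ has spectrum in $[-\Omega,\Omega]$, and $\|\sigma-\sigma*\chi_\Omega\|_\infty\le C/\Omega$ because $\sigma$ is Lipschitz. So the bandwidth is always finite. For ReLU, homogeneity shows that the best error at frequency $\Omega$ is $E/\Omega$ for a constant $E$. We have $E>0$, since a uniform limit of functions with spectrum in $[-1,1]$ has spectrum there and is smooth. For tanh, sigmoid and softplus, $\wh{\sigma''}$ decays exponentially, and
$\|\sigma-\sigma*\chi_\Omega\|_\infty\le C\int_{|\omega|\ge\Omega/2}|\wh{\sigma''}(\omega)|\,\omega^{-2}d\omega\le Ce^{-c\Omega}$.

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
\textbf{The operator.} Let $\psi(s):=\min\{1,(4s-1)_+\}$, and define
\begin{equation}\label{eq:p}
p(z):=\sum_{j=0}^m\psi(j/m)\binom mjz^j(1-z)^{m-j},\qquad Q:=p(P_\tau).
\end{equation}
Since $\psi$ vanishes on $[0,\frac14]$, we have $p(z)=\sum_{j\in J}c_jz^j$ with $\sum|c_j|\le\sum_j\binom mj2^{m-j}=3^m$. Also $p(1)=1$, so $Q$ fixes constants. The function $\psi$ is nondecreasing, $4$-Lipschitz and at most $2s$. Its Bernstein polynomial therefore satisfies $0\le p(z)\le\min\{1,2z\}$ and $0\le p'(z)\le4$ on $[0,1]$.

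\textbf{$Q$ is bounded in one dimension.} On $\R$, the operator $Q$ is convolution with $\Psi_\tau(s):=\tau^{-1/2}\Psi(s/\sqrt\tau)$, where $\wh\Psi(\omega)=p(e^{-\omega^2/2})$. We have $|\wh\Psi|\le2e^{-\omega^2/2}$ and $|\wh\Psi'|\le4|\omega|e^{-\omega^2/2}$. The Carlson--Beurling inequality gives $\|\Psi_\tau\|_1=\|\Psi\|_1\le(32\pi)^{1/4}<4$.

\textbf{One neuron.} A neuron with $w\ne0$ equals $\phi(\ip ux)$, where $u=w/|w|$ and $\phi(s)=\sigma(|w|s+b)$. The operator $P_t$ acts on it as the one-dimensional $P_t$ acts on $\phi$. Since $|w|\le1$, the function $\phi$ is $1$-Lipschitz and lies within $\kappa$ of some $g$ with spectrum in $[-\Omega,\Omega]$. By the previous step,
\[
\|(I-Q)(\phi-g)\|_\infty\le5\kappa.
\]
If $h$ is bounded with spectrum in $[-\Omega,\Omega]$, then so is $(I-P_\tau)h$. Taylor's theorem and Bernstein's inequality give $\|(I-P_\tau)h\|_\infty\le\frac\tau2\|h''\|_\infty\le\|h\|_\infty/16$. We apply this repeatedly, starting from $h=(I-P_\tau)g$, which is bounded by $\sqrt\tau+2\kappa\le3$. The result is $\|(I-P_\tau)^lg\|_\infty\le48\cdot16^{-l}$ for $l\ge1$. Since $\psi=1$ on $[\frac12,1]$,
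\[
\|(I-Q)g\|_\infty\le\sum_{j<m/2}\binom mj\big\|P_\tau^j(I-P_\tau)^{m-j}g\big\|_\infty\le2^m\cdot48\cdot4^{-m}\le\kappa.
\]
So $Q$ changes each neuron by at most $6\kappa$. Integrating against $\mu$ gives $\|f-Qf\|_\infty\le6\kappa M$.

\textbf{Moving the center.} For any $h$ of polynomial growth,
\begin{equation}\label{eq:shift}
P_th(x+v)=\E\big[h(x+\sqrt tZ)\,W_v(Z)\big],\qquad W_v(Z):=e^{\ip vZ/\sqrt t-|v|^2/(2t)},\qquad\E W_v^2=e^{|v|^2/t}.
\end{equation}
Take $h=(|f|-\alpha)_+$ and $t=j\tau$ with $j\in J$. Then $t>m/(32\Omega^2)$ and $P_t(h^2)(x)\le m\,\E h(x+\xi)^2$. By Cauchy--Schwarz, for $|v|\le R$,
\[
|P_tf(x+v)|\le\alpha+P_th(x+v)\le\alpha+e^{16\Omega^2R^2/m}\sqrt m\,\big(\E h(x+\xi)^2\big)^{1/2}.
\]
Multiplying by $|c_j|$, summing over $j$, and using $3^m\sqrt m\le4^m$ proves \eqref{eq:extra}.
\end{proof}

\section{Omitted details for Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:upper}}

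We first analyze the fitting step by standard uniform convergence.

\begin{lemma}\label{lem:fit}
Let $f^\star\in\cF_1$ and $\alpha,\beta\in(0,1)$. Let $\nu$ have covariance at most $VI_d$, where $V\ge1$. Draw $z_1,\dots,z_n$ independently from $\nu$, with $n\ge C(d+\log(2/\delta))(B\sqrt V/\beta)^4$. Let $\bar y_i$ be the average of $N\ge\alpha^{-2}\log(4n/\delta)$ independent labels whose means are within $\alpha$ of $f^\star(z_i)$. With probability at least $1-\delta$, some $\wh\eta\in\cF_1$ has $\max_i|\wh\eta(z_i)-\bar y_i|\le2\alpha$, and every such $\wh\eta$ satisfies
\[
\E_\nu\big(|\wh\eta-f^\star|-4\alpha\big)_+^2\le\beta.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $f^\star$ satisfies the constraints with probability at least $1-\delta/2$. On this event, for every feasible $\wh\eta$, the function $(|\wh\eta-f^\star|-4\alpha)_+^2$ vanishes at all $z_i$. This function is bounded by $1$ and is $2$-Lipschitz in the value of $\wh\eta$. By bounded differences, symmetrization and contraction, its mean is at most $C(\mathfrak R+\sqrt{\log(2/\delta)/n})$, outside a further event of probability $\delta/2$. Here $\mathfrak R:=\E\sup_{f\in\cF_1}|\frac1n\sum_i\epsilon_if(z_i)|$, with independent signs $\epsilon_i$.

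By translation invariance we may assume that $\nu$ is centered. Then
\[
\mathfrak R\le n^{-1/2}+B\,\E\sup_{u,\phi}\Big|\frac1n\sum_i\epsilon_i\phi(\ip u{z_i})\Big|,
\]
where $|u|=1$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$. For $T>0$, write
\[
\phi(s)=\int_0^T\big(\phi'(r)\ind(s>r)-\phi'(-r)\ind(-s>r)\big)\,dr+e(s),\qquad|e(s)|\le(|s|-T)_+.
\]
Halfspaces have VC dimension $d+1$, so the integral contributes at most $CT\sqrt{d/n}$. By symmetrization and contraction, the remainder contributes at most
\[
\E\sup_u\frac1n\sum_i(|\ip u{z_i}|-T)_+\le\frac VT+4\,\E\Big|\frac1n\sum_i\epsilon_iz_i\Big|\le\frac VT+4\sqrt{\frac{Vd}n}.
\]
Taking $T=\sqrt V(n/d)^{1/4}$ gives $\mathfrak R\le CB\sqrt V(d/n)^{1/4}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\zeta\le K^{-C}$ and $1/\gamma\le K$, the second term in the definition of $m$ is at least $\frac12\log_3(1/\zeta)\ge\log_2(48/\kappa)$. Hence Theorem~\ref{thm:extra} applies, $K\le2^m$, and
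\[
m+\frac{\Omega^2R^2}m\le C\Big(\log K+\Omega R+\frac{\Omega^2R^2}{\log(1/\zeta)}\Big).
\]
This gives the stated bound on the number $nN$ of labels.

The choice of $m$ also ensures $\zeta\le\alpha/2$. As $f^\star$ is $B$-Lipschitz, any label taken within distance $\alpha/(2B)$ of $z_i$ has mean within $\alpha$ of $f^\star(z_i)$. This covers the streaming version as well. Apply Lemma~\ref{lem:fit} to the law $\nu$ of $x+\xi$, with
\[
V=1+m,\qquad\beta=\frac{\gamma^2}{128}\,16^{-m}e^{-32\Omega^2R^2/m}.
\]
The algorithm's $n$ is large enough for these values, and we work on the event of the lemma.

Put $f:=\wh\eta-f^\star\in\cV_\sigma(2B)$. The set
\[
S:=\big\{x:\E_\xi(|f(x+\xi)|-4\alpha)_+^2\le2\beta\big\}
\]
is closed, and $\cD(S)\ge1/2$ by Markov's inequality. By Theorem~\ref{thm:extra}, at every point within distance $R$ of $S$,
\[
|\wh\eta-\eta|\le\zeta+12\kappa B+3^m\cdot4\alpha+4^me^{16\Omega^2R^2/m}\sqrt{2\beta}\le4\cdot\frac\gamma8=\frac\gamma2.
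\]
These points have mass at least $1-\eps$. If the classifier abstains at such a point, then $|\eta-\frac12|\le\gamma$, so abstaining costs no more than the Bayes error there. If it predicts, it predicts the Bayes label. At every other point the excess error is at most $1$. Chow's excess error is therefore at most $\eps$.
\end{proof}

\subsection{Supporting lemmas for the lower bounds}

All our lower bounds add a random needle $g$ to the constant $\eta_0:=\frac12-2\gamma$. Abstention can make the pointwise excess error negative, and the next lemma accounts for this.

\begin{lemma}\label{lem:reduce}
Let $g$ be a random function with $|g|\le10\gamma$ and $\cD(g\ge3\gamma)>\eps/(2\gamma)$ almost surely, and with $\E|g(x)|\le\gamma/10$ for all $x$. Suppose a learner makes $n$ queries and, for each $g$, attains Chow's excess error at most $\eps$ on $\eta_0+g$ with probability at least $3/4$. Suppose also that, when it is run on $\eta_0$ independently of $g$, each query $x_i$ satisfies $\E g(x_i)^2\le\theta\gamma^2$. Then
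\[
n\ge\frac1{10\,\theta\gamma^2}\ge\frac{250}\theta.
\]
Both moment conditions hold for every learner if $\sup_x\E g(x)^2\le\theta\gamma^2$ with $\theta\le1/100$.
\end{lemma}

\begin{proof}
Under $\eta_0+g$, the constant classifier $0$ has excess error $\E_\cD(2g-4\gamma)_+>\eps$. Changing its output at $x$ to $1$ changes the loss by $4\gamma-2g(x)$, and changing it to $\bot$ changes the loss by $\gamma-g(x)$. Both quantities are at least $\gamma-2|g(x)|$. Let $A$ be the set on which the learner's output is not $0$. Success thus implies the event
\[
\mathcal E:=\Big\{2\int_A|g|\,d\cD>\gamma\,\cD(A)\Big\}.
\]
Let $\P_0$ and $\P_1$ be the joint laws of $g$ and the run when labels come from $\eta_0$ and from $\eta_0+g$, respectively. Then $\P_1(\mathcal E)\ge3/4$. Under $\P_0$ the set $A$ is independent of $g$, so Markov's inequality gives $\P_0(\mathcal E)\le1/5$.

All label means lie in $[\frac14,\frac34]$. The chain rule therefore gives $\mathrm{KL}(\P_0\|\P_1)\le\frac{16}3n\theta\gamma^2$. By Pinsker's inequality, this divergence is at least $2(0.55)^2$, and the bound on $n$ follows. The last claim is Cauchy--Schwarz.
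\end{proof}

\begin{lemma}[Shallow needles]\label{lem:needle}
Suppose $\Omega:=\Omega_-\ge1$, and let $k\ge1$. There is $G\in\cV_\sigma(B)$ on $\R^k$ such that $|G|\le10\gamma$, $G(x)\ge4\gamma$ for $|x|\le5\sqrt k/K$, and
\begin{equation}\label{eq:tail}
|G(x)|\le10\gamma\Big(\frac{C_1\sqrt{jk}}{\Omega|x|}\Big)^j\qquad\text{for }j=1,\dots,k,
\end{equation}
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
\textbf{A high-frequency profile.} Let $\phi_0:=\sigma-\sigma*\chi_\Omega$. It is bounded, its spectrum avoids $(-\Omega/2,\Omega/2)$, and it is a superposition of translates of $\sigma$ with total weight at most $1+\|\chi\|_1$. Since $1\le\Omega<\Omega_\sigma(C_0/K)$, we have $\|\phi_0\|_\infty>C_0/K$. Translate $\phi_0$ and multiply it by $\pm10\gamma/\|\phi_0\|_\infty$ to obtain $\phi$ with $\|\phi\|_\infty=10\gamma$ and $\phi(0)\ge9\gamma$. By the choice of $C_0$, the total weight of $\phi$ is at most $B$. In particular, $\phi$ is $B$-Lipschitz.

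By the Carlson--Beurling inequality and scaling, $(1-\wh\chi(4\omega/\Omega))/(i\omega)$ is the Fourier transform of some $h$ with $\|h\|_1\le C/\Omega$. Its derivative is $h'=\delta_0-\chi_{\Omega/4}$, and $\phi*\chi_{\Omega/4}=0$. Convolving $\phi$ with $h$ a total of $j$ times thus gives a function $\Phi_j$ with
\[
\Phi_j^{(j)}=\phi,\qquad\|\Phi_j\|_\infty\le10\gamma(C/\Omega)^j.
\]
This is the classical inequality of Bohr.

\textbf{Averaging over directions.} Let $w$ be the first $k$ coordinates of a uniform point on the unit sphere of $\R^{2k+3}$. Put $G(x):=\E\phi(\ip wx)$. Then $G\in\cV_\sigma(B)$ and $|G|\le10\gamma$. Since $\E\ip wx^2\le|x|^2/k$, we also have $G(x)\ge9\gamma-B|x|/\sqrt k$, which gives the bound near the origin.

The variable $\ip wx/|x|$ has density $\pi_k(s)=a_k(1-s^2)^k$ on $[-1,1]$. Here $a_k\le\sqrt k$, because $(1-s^2)^k\ge(1-ks^2)_+$. The derivatives of $\pi_k$ of order less than $k$ vanish at $\pm1$. Integrating by parts $j\le k$ times gives
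\begin{equation}\label{eq:parts}
|G(x)|\le|x|^{-j}\,\|\Phi_j\|_\infty\int_{-1}^1|\pi_k^{(j)}(s)|\,ds.
\end{equation}
Let $s\in[-1,1]$, and let $z=u+iv$ lie on the circle of radius $r:=\frac15\sqrt{j/k}$ around $s$. Then $|u|\le1.2$ and $u^2\ge s^2/2-r^2$, so
\[
|1-z^2|^2=(1-u^2)^2+2v^2(1+u^2)+v^4\le1-\frac{u^2}2+5r^2\le\exp\Big(-\frac{s^2}4+6r^2\Big).
\]
Hence $|1-z^2|^k\le e^{j-ks^2/8}$. Cauchy's estimate gives $|\pi_k^{(j)}(s)|\le\sqrt k\,j!\,r^{-j}e^{j-ks^2/8}$. The integral in \eqref{eq:parts} is therefore at most $6(5e\sqrt{jk})^j$, which proves \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Omega:=\Omega_-$ and $\lambda_0:=4\cdot10^8$. For $k\le d$ and $R>0$, let $a$ be uniform in the ball of radius $R$ in $\R^k$. Put $G_a(x):=G(x_{1:k}-a)$, where $x_{1:k}$ denotes the first $k$ coordinates. Then $\eta_0+G_a\in\cF_1$. Comparing volumes gives, for all $x$ and $r$,
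\begin{equation}\label{eq:vol}
\P_a(|x_{1:k}-a|\le r)\le(r/R)^k.
\end{equation}
Suppose $\lambda:=\Omega R/(C_1k)\ge\lambda_0$. Use \eqref{eq:vol} with $r=R/\sqrt\lambda$, and use \eqref{eq:tail} with $j=k$ beyond this radius. This yields
\begin{equation}\label{eq:theta}
\sup_x\E G_a(x)^2\le100\gamma^2(\lambda^{-k/2}+\lambda^{-k})\le200\lambda^{-k/2}\gamma^2,\qquad200\lambda^{-k/2}\le\frac1{100}.
\end{equation}

\textbf{Mass of the needle.} Now take $R=\sqrt q$, and suppose $k\log K\le q/2$. This implies $k\le d$. The cube $U:=[-5/K,5/K]^k$ is symmetric and has Gaussian measure at least $K^{-k}$. Therefore
\begin{equation}\label{eq:mass}
\cD(G_a\ge4\gamma)\ge\P(Z\in a+U)=e^{-|a|^2/2}\,\E\big[\ind(Z\in U)\cosh\ip aZ\big]\ge e^{-q/2}K^{-k}\ge\eps/\gamma.
\end{equation}

\textbf{The first term.} Take $k=\lfloor\Omega\sqrt q/(C_1\lambda_0)\rfloor$. The hypothesis $\sqrt q\ge C\Omega\log K$ gives $k\ge1$ and $k\log K\le q/2$. By \eqref{eq:theta}, \eqref{eq:mass} and Lemma~\ref{lem:reduce} with $g=G_a$, we obtain $\Lambda(\cF_1)\ge\lambda_0^{k/2}\ge e^{c\Omega\sqrt q}$.

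\textbf{The second term.} Suppose $\zeta>0$. The hypotheses imply $\zeta\le\gamma$. Take
\[
j=\lceil\log_2(1/\zeta)\rceil,\qquad r=R/\lambda_0,\qquad k=\big\lfloor\Omega^2r^2/(4C_1^2j)\big\rfloor.
\]
If $k<j$, then $\log(1/\zeta)\ge c\Omega\sqrt q$. In that case the second term is at most a constant times the first, and we are done.

If $k\ge j$, then \eqref{eq:tail} gives $|G(x)|\le10\gamma2^{-j}\le\zeta$ for $|x|\ge r$. Let $g:=\mathrm{sign}(G_a)(|G_a|-\zeta)_+$. Then $\eta_0+g$ is within $\zeta$ of $\cF_1$, and $g$ vanishes unless $|x_{1:k}-a|\le r$. By \eqref{eq:vol}, $\sup_x\E g(x)^2\le100\lambda_0^{-k}\gamma^2$. The hypothesis $\log(1/\zeta)\ge C\Omega^2\log K$ gives $k\log K\le q/2$, so \eqref{eq:mass} shows that $\cD(g\ge3\gamma)\ge\eps/\gamma$. Lemma~\ref{lem:reduce} yields
\[
\Lambda(\cF_1)\ge\lambda_0^k\ge\exp\big(c\,\Omega^2q/\log(1/\zeta)\big).
\]
The geometric mean of the two bounds proves the theorem.\qed

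\section{Omitted details for Section~\ref{sec:depth}}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
For $k\le d$ and $a$ uniform on $[-\ell,\ell]^k$, let
\begin{equation}\label{eq:deepneedle}
g(x):=\relu\Big(6\gamma-\frac B{2k}\sum_{i=1}^k|x_i-a_i|\Big).
\end{equation}
Write each absolute value as a sum of two ReLUs. The three weight matrices then have Frobenius norms $\sqrt{2k}$, $B/\sqrt{2k}$ and $1$, so $\eta_0+g\in\cF_2$. The function $g$ vanishes unless $\|x_{1:k}-a\|_1\le12k/K$. This $\ell_1$ ball has volume $(24k/K)^k/k!\le(24e/K)^k$. Hence
\begin{equation}\label{eq:deeptheta}
\sup_x\E g(x)^2\le36\Big(\frac{33}{\ell K}\Big)^k\gamma^2.
\end{equation}
Take $\ell=1$ and $k=\lfloor q/\log(2K)\rfloor$, so that $1\le k\le q\le d$. We have $g\ge3\gamma$ when $x_{1:k}\in a+[-6/K,6/K]^k$. This cube lies in $[-2,2]^k$, where the Gaussian density exceeds $20^{-k}$. Its mass is thus at least $(2K)^{-k}\ge\eps/\gamma$. For $K\ge C$, Lemma~\ref{lem:reduce} gives
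\[
\Lambda(\cF_2)\ge(K/33)^k\ge K^{-1}\exp\Big(q-\frac{q\log66}{\log(2K)}\Big)\ge e^{q(1-6/\log K)}.
\]
The last step uses $\log K\le q/\log K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Choose $R>0$ so that the standard normal density at $R+\frac32$ equals $e^{-q}$. Then $R=\sqrt{2q}-O(1)$, and $R\ge\max\{30,\sqrt q\}$ for $q\ge C$. Let $T$ be the trapezoid that vanishes outside $[R,R+2]$ and equals $3\gamma$ on $[R+\frac12,R+\frac32]$. It is a combination of four ReLUs with total weight $24\gamma\le B$. Put $g(x):=T(\ip ux)$, with $u$ uniform on the unit sphere. Then $\cD(g\ge3\gamma)\ge\eps/\gamma$.

For $d\ge3$ and $x\ne0$, the density of $\ip ux$ is even and nonincreasing on $[0,\infty)$. It is therefore at most $1/(2R)$ beyond $R$, and $\E|g(x)|\le3\gamma/R\le\gamma/10$. For passive queries, Lemma~\ref{lem:reduce} applies with $\theta=9e^{-R^2/2}$. For queries of norm at most $\rho$, the spherical cap bound $\P(u_1\ge s)\le e^{-ds^2/2}$ shows that it applies with $\theta=9e^{-dR^2/(2\rho^2)}$. Both claims follow.
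\end{proof}

\section{Omitted details for Section~\ref{sec:ext}}

\subsection{Proof of Theorem~\ref{thm:subg}}

We use Talagrand's comparison inequality in the following form \citep[Theorems 8.5.5 and 8.6.1]{vershynin2018high}. Let $X$ be sub-Gaussian, and let $T\subset\R^d$ be bounded with $0\in T$. For $s\ge0$, with probability at least $1-2e^{-s^2}$,
\begin{equation}\label{eq:tal}
\sup_{\theta\in T}\ip\theta X\le C\Big(\E\sup_{\theta\in T}\ip\theta Z+s\sup_{\theta\in T}|\theta|\Big).
\end{equation}
The plan is to write $X=v+y$, where $v$ is short and $y$ has small projections on most neurons. Theorem~\ref{thm:extra} controls $Qf$ near $v$, and polynomial interpolation carries this control along $y$.

Let $\kappa:=1/(96K)$, $\Omega:=\Omega_+$ and $s:=\sqrt{\log(2/\eps)}\ge1$. For absolute constants $C_2,C_3$ chosen below, set
\[
R:=2C_2s,\qquad D:=\lceil C_3\Omega^2+\log_2(48/\kappa)\rceil,\qquad m:=\max\{D,\lceil\Omega R\rceil\},\qquad L:=(2e\sqrt d)^D.
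\]

\textbf{The algorithm.} Apply Lemma~\ref{lem:fit} with $f^\star=\eta$ to the law of $\xi$, with
\[
V=m,\qquad\alpha=\frac{3^{-m}\gamma}{32L},\qquad\sqrt\beta=\frac{4^{-m}e^{-16m}\gamma}{8L}.
\]
This uses at most $\log^2(2/\delta)(2d)^{CD}e^{Cm}$ labels, which is within the stated bound. We work on the event of the lemma, which does not involve $\cD$. Put $f:=\wh\eta-\eta\in\cV_\sigma(2B)$. By \eqref{eq:extra} at $x=0$,
\begin{equation}\label{eq:small}
|Qf(v)|\le\gamma/(4L)\qquad\text{for all }|v|\le R.
\end{equation}

\textbf{Splitting $X$.} Let $\mu$ represent $f$. Discard the neurons with $w=0$, and write $u=w/|w|$. Define two norms on $\R^d$ by
\[
\|y\|_*:=\frac1{\sqrt D}\Big(\frac1{2B}\int|\ip uy|^D\,d|\mu|\Big)^{1/D}+\frac{|y|}{\sqrt d},\qquad
\|x\|_\circ:=\min_{v+y=x}\Big(\frac{|v|}s+\|y\|_*\Big).
\]
Jensen's inequality and Gaussian moments give $\E\|Z\|_\circ\le\E\|Z\|_*\le2$. Since $\|x\|_\circ\le|x|/s$, the dual unit ball of $\|\cdot\|_\circ$ has Euclidean radius at most $1/s$. Applying \eqref{eq:tal} to this ball gives an absolute $C_2$ such that $\|X\|_\circ\le C_2$ with probability at least $1-\eps$. In that case $X=v+y$ with
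\begin{equation}\label{eq:split}
|v|\le C_2s,\qquad|y|\le C_2\sqrt d,\qquad\int|\ip uy|^D\,d|\mu|\le2B(C_2\sqrt D)^D.
\end{equation}

\textbf{Derivatives of the kernel.} We claim that $\|\Psi^{(l)}\|_1\le C^{l+1}$ for $0\le l\le m$. By the Carlson--Beurling inequality, it suffices to bound $\omega^l\wh\Psi(\omega)$ and its derivative in $L^2$. For $|\omega|\le8$, both are at most $C^{l+1}$, since $|\wh\Psi|\le1$ and $|\wh\Psi'|\le4$. For $|\omega|>8$, we use $p(z)\le2^mz^{m/4}$ and $zp'(z)\le m2^mz^{m/4}$, which follow from \eqref{eq:p}. Both functions are then bounded by
\[
4m^2|\omega|^{m+1}2^me^{-m\omega^2/8}\le\big(8\omega^2e^{-\omega^2/8}\big)^m\le8\omega^2e^{-\omega^2/8}.
\]
This proves the claim. After rescaling, every $1$-Lipschitz $\phi$ satisfies
\[
\|(\Psi_\tau*\phi)^{(D)}\|_\infty\le\|\Psi_\tau^{(D-1)}\|_1\le(C\Omega)^D.
\]

\textbf{Interpolation.} Fix $v$ and $y$ as in \eqref{eq:split}, and let $h(t):=Qf(v+ty)$. Differentiating neuron by neuron gives
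\[
\frac{\|h^{(D)}\|_\infty}{D!}\le2B\Big(\frac{C\Omega}{\sqrt D}\Big)^D\le2B\cdot2^{-D}\le2\kappa B,
\]
provided $C_3$ is large enough. Interpolate $h$ at the nodes $t_i=i/(D\sqrt d)$, for $0\le i<D$. At these nodes $|v+t_iy|\le R$, so \eqref{eq:small} applies. The absolute values at $t=1$ of the Lagrange basis polynomials sum to at most
\[
\sum_{i=0}^{D-1}\frac{(D\sqrt d)^{D-1}}{i!\,(D-1-i)!}=\frac{(2D\sqrt d)^{D-1}}{(D-1)!}\le L.
\]
The interpolation remainder at $t=1$ is at most $\|h^{(D)}\|_\infty/D!$. Hence $|Qf(X)|=|h(1)|\le\gamma/4+2\kappa B$. By Theorem~\ref{thm:extra}, $|f(X)|\le\gamma/4+14\kappa B\le\gamma/2$. The bound on Chow's excess error follows as in the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{lemma}\label{lem:is}
Let $\eta:\R^d\to[0,1]$, $x\in\R^d$, $t,r>0$ and $\alpha\in(0,1)$. Query one label $y_i$ at each of the independent points $x+\sqrt tZ_i$, for $i\le n$. With $W_v$ as in \eqref{eq:shift} and $L:=2e^{r^2/t}/\alpha$, put
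\[
\wh P(v):=\frac1n\sum_{i=1}^ny_i\min\{L,W_v(Z_i)\}.
\]
If $n\ge C(d+\log(2/\delta))\alpha^{-4}e^{Cr^2/t}$, then $\sup_{|v|\le r}|\wh P(v)-P_t\eta(x+v)|\le\alpha$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, the bias is at most $\E W_v^2/L\le\alpha/2$. The maps $s\mapsto y_i\min\{L,e^s\}$ are $L$-Lipschitz and bounded by $L$. They are evaluated at $s=\ip v{Z_i}/\sqrt t-|v|^2/(2t)$. By symmetrization, contraction and bounded differences, with probability at least $1-\delta$,
\[
\sup_{|v|\le r}|\wh P(v)-\E\wh P(v)|\le\frac{CL}{\sqrt n}\Big(r\sqrt{d/t}+r^2/t+\sqrt{\log(2/\delta)}\Big)\le\frac\alpha2.\qedhere
\]
\end{proof}

\textbf{Upper bounds.} Cover the unit ball by balls of radius $r\le1$. One ball suffices if $r=1$, and $(3/r)^d$ suffice otherwise. We apply Lemma~\ref{lem:is} at each center, dividing the failure probability equally among all applications.

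For $\eta\in\cF_1$, take $\kappa=1/(96K)$, $\Omega=\Omega_+$, $r=\min\{1,d/\Omega\}$ and $m=\lceil\log_2(48/\kappa)+\Omega r\rceil$. Estimate each $P_{j\tau}\eta$, $j\in J$, to accuracy $\alpha=3^{-m}\gamma/4$, and combine the estimates with the coefficients $c_j$. By Theorem~\ref{thm:extra}, the total error is at most $6\kappa B+\gamma/4\le\gamma/2$. The label bound follows from three facts: $r^2/(j\tau)\le32m$; $\Omega r=\min\{\Omega,d\}\le2d\log(1+\Omega/d)$; and there are at most $(1+\Omega/d)^{2d}$ centers.

For $\eta\in\cF_\infty$, take $t=1/(16K^2)$. Then $\|\eta-P_t\eta\|_\infty\le\sqrt t\,\E|AZ|\le\gamma/4$. Estimate $P_t\eta$ to accuracy $\alpha=\gamma/4$, with $r=\min\{1,\sqrt d/K\}$. Here $r^2/t=16\min\{K^2,d\}\le32d\log(1+K^2/d)$, and there are at most $(1+K^2/d)^{2d}$ centers. This gives the second label bound.

\textbf{Lower bounds.} Since $\eps=0$, the mass condition of Lemma~\ref{lem:reduce} only asks that $\cD(g\ge3\gamma)>0$. This holds for both needles below, because they are continuous and exceed $3\gamma$ at the point $(a,0)$ of the closed unit ball.

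For $\cF_1$, take $g=G_a$ from Appendix~\ref{app:lower}, with $R=1$ and $k=\min\{d,\lfloor\Omega_-/(C_1\lambda_0)\rfloor\}$. By \eqref{eq:theta}, $\Lambda(\cF_1)\ge\lambda^{k/2}$, where $\lambda=\Omega_-/(C_1k)\ge\lambda_0$. If $k=d$, then $\log\lambda\ge c\log(1+\Omega_-/d)$. Otherwise $k\ge c\Omega_-\ge cd\log(1+\Omega_-/d)$. In both cases the stated bound follows.

For $\cF_2$, take $g$ from \eqref{eq:deepneedle}, with $\ell=1/\sqrt k$ and $k=\min\{d,\lfloor K^2/(33\cdot3600)^2\rfloor\}$. By \eqref{eq:deeptheta}, $\Lambda(\cF_2)\ge(K/(33\sqrt k))^k$, and the base is at least $3600$. If $k=d$, the logarithm of the base is at least $c\log(1+K^2/d)$. Otherwise $k\ge cK^2\ge cd\log(1+K^2/d)$. In both cases $\Lambda(\cF_2)\ge(1+K^2/d)^{cd}$.\qed

\end{document}
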